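\documentclass[letterpaper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Bootstrapping Networks in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A whole-network bootstrap should turn one observed network into new networks from the same distribution. Existing guarantees treat one statistic at a time, or use distances too weak to control sampling distributions. We ask how many vertices $m$ a replicate can have if its conditional distribution is to be correct in total variation, and hence correct for all statistics at once. For $d$-dimensional random dot product graphs with $n$ vertices and average degree of order $D$, at least polylogarithmic in $n$, the answer is $m_*=nD^{-d/(d+2)}$, with no logarithmic factor. A new resampling scheme is consistent whenever $m\ll m_*$ and attains the minimax rate, while every procedure has worst-case error tending to one when $m\gg m_*$. The $m$-out-of-$n$ version of the Levin--Levina bootstrap reaches this threshold for dense graphs with $d\ge2$, but can miss it for sparse graphs. Its consistency follows from an inequality that holds for every latent space model, with no assumption on the link function. The same inequality extends the dense threshold $n^{2/(d+2)}$ to unknown smooth links when $d\ge3$. For arbitrary graphons, the threshold is $\log_2 n$.
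\end{abstract}

\section{Introduction}

Statisticians who work with networks usually have one network and would like to have many. Independent copies would give the sampling distribution of any summary, the null distribution of any test, and the performance of any fitted procedure on new data. A whole-network bootstrap tries to manufacture such copies. This paper determines when that is possible.

Levin and Levina (2019) proposed a natural scheme for latent space models: estimate the latent positions, resample them, and draw new edges. Under the random dot product graph they proved consistency in a Wasserstein distance built from the graph matching distance. As they point out, this does not control the sampling distribution of even a rescaled subgraph count. They close by asking for a network analogue of the $m$-out-of-$n$ bootstrap, and for a stronger notion of distance that need not be redesigned for each statistic. We address the two questions together, using total variation distance. Consistency in this distance cannot be expected for replicates of the full size $n$, even for i.i.d.\ data. The problem is to find the largest size $m$ at which it can hold.

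Our main result (Theorem~\ref{thm:main}) solves this problem for $d$-dimensional random dot product graphs. If the average degree has order $D\ge\log^{d+3}n$, the critical size is
\[
m_*=nD^{-d/(d+2)},
\]
and near this size the minimax error has order $\min\{1,(m/m_*)^{(d+2)/4}\}$. For dense graphs $m_*=n^{2/(d+2)}$. For polylogarithmic degree, $m_*$ is within a polylogarithmic factor of $n$. Equivalently, a network of average degree $D$ determines the distribution of its subnetworks up to average degree $D^{2/(d+2)}$, and no further.

Most earlier theory fixes the statistic in advance. Bhattacharyya and Bickel (2015), Green and Shalizi (2022) and Zhang and Xia (2022) study resampling of subgraph counts, and Lin, Lunde and Sarkar (2020) study the jackknife. The most general guarantee is that of Lunde and Sarkar (2023), who show that sampling induced subgraphs is valid for a given statistic with a suitable limit law. Induced subgraphs are not new networks, however: they are asymptotically singular to fresh draws once their average degree exceeds a multiple of $\log n$ (Proposition~\ref{prop:fail}). For whole networks, Lei (2021) proves a Wasserstein bound for the cut distance, and Klopp and Verzelen (2019) show that the raw adjacency matrix is already a minimax graphon estimator in that distance. Shao and Le (2024) identify and reduce a bias in plug-in network bootstraps, and Dilworth, Davis and Lawson (2024) report that standard replicates can often be told apart from the observed network. We know of no earlier total variation guarantee for a nonparametric network bootstrap of polynomial size, or of a lower bound applying to all such bootstraps.

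\subsection{Resampling and re-identification}

Suppose first that the latent positions were known. A vertex of average degree $D'$ reveals its position to within about $D'^{-1/2}$, so a replicate of that degree distinguishes about $K=D'^{d/2}$ kinds of vertex. A sample of size $n$ estimates a distribution on $K$ points with squared Hellinger error about $K/n$, and $m$ independent draws multiply this by $m$. This suggests the condition $mK\ll n$.

The difficulty is that a network does not consist of independent observations on its vertices. Each edge involves two unknown positions. Theorem~\ref{thm:oracle} shows that the bound $mK/n$ holds nevertheless, for every link function. Here $K/n$ bounds, up to a constant, the probability of recognizing one resampled vertex from its edges when the identities of all the others are given.

\subsection{Resampling with estimated positions}

Plugging in estimated positions adds a term $m^2/n$ to the squared error. This is harmless for dense graphs with $d\ge2$, but in sparse graphs $m_*$ is much larger than $\sqrt n$. The plug-in scheme uses the same estimation error for every edge of a vertex, and so inflates the variability of the degrees. We remove this effect by giving each edge of a vertex its own independent, nearly unbiased estimate of the vertex's position. We then round these estimates at random, so that they reveal little about which vertex was resampled.

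Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:resample} treats resampling of latent positions in general models, and Section~\ref{sec:optimal} presents the new bootstrap and the lower bounds. Section~\ref{sec:disc} discusses limitations. The longer proofs are in the appendices.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the model class. Throughout, $2\le m\le n$.

For distributions on a finite set, $\TV(P,Q)=\frac12\sum|P-Q|$, $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $\chi^2(P\|Q)=\sum(P-Q)^2/Q$. We use the standard facts that $\TV\le H$ and $H^2\le\min\{2\TV,\chi^2\}$, and that $H^2$ is jointly convex, subadditive over products, and not increased by applying a Markov kernel.

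\subsection{Latent space models}

A latent space model consists of a distribution $F$ on a space $\cX$ and a symmetric measurable link $\kappa:\cX^2\to[0,1]$. Positions $X_1,X_2,\dots$ are i.i.d.\ from $F$. Given the positions, the edges $A_{ij}\sim\Bern(\kappa(X_i,X_j))$, $i<j$, are independent. Let $P_m$ be the law of the resulting labeled graph on $[m]$. We observe $A\sim P_n$.

\begin{definition}[Random dot product graph; Young and Scheinerman, 2007]
Let $\cM(d,\epsilon)$ be the set of distributions $F$ on $\R^d$ such that $\epsilon\le x^Ty\le1-\epsilon$ for all $x,y\in\supp F$, and the eigenvalues of $\Delta=\E X_1X_1^T$ are at least $\epsilon$. For $\rho\in(0,1]$, let $P^F_{m,\rho}$ be the law $P_m$ for the link $\kappa(x,y)=\rho x^Ty$ on $\cX=\supp F$. We put $D=n\rho$.
\end{definition}

No smoothness of $F$ is assumed. The sparsity $\rho$ may depend on $n$, and we treat $d,\epsilon,\rho$ as known. We need one result on random matrices.

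\begin{lemma}[Lei and Rinaldo, 2015, Theorem 5.2]\label{lem:LR}
Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges, each of probability at most $\rho$, where $n\rho\ge\log n$. Then $\|A-\E A\|\le C\sqrt{n\rho}$ with probability at least $1-n^{-2}$.
\end{lemma}

We apply this given the positions. Filling in the diagonal of $\E A$ with $\kappa(X_i,X_i)$ changes only the constant.

\subsection{Whole-network bootstraps}

A \emph{bootstrap of size $m$} is any rule that assigns to $A$ a distribution $\hat P_m$ on graphs on $[m]$. It is \emph{consistent} if $\E\TV(\hat P_m,P_m)\to0$. Here $\hat P_m$ is the law of a replicate \emph{given} the data. Thus no test, even one designed with knowledge of both $A$ and the true model, can distinguish a replicate from an independent network.

Consistency gives the sampling distribution at size $m$ of all statistics simultaneously. These include clustering coefficients, average path lengths and degenerate U-statistics. They also include statistics that depend on $A$, such as the loss on a new network of a predictor trained on $A$. For a statistic with a limit law and a known rate, confidence intervals follow by the usual rescaling (Politis and Romano, 1994; Bickel, G\"otze and van Zwet, 1997).

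\section{Resampling Latent Positions}\label{sec:resample}

This section concerns general latent space models. The relevant feature of the link is the number of kinds of vertex that can be told apart from $k$ potential edges.

\begin{definition}[Resolution]
For $y_1,\dots,y_k\in\cX$, let $Q_x=\bigotimes_{j\le k}\Bern(\kappa(x,y_j))$. With $0/0=0$, define
\begin{equation}\label{eq:K}
K_k=\sup\ \sum_{z\in\{0,1\}^k}\frac{\sum_{i=1}^N Q_{x_i}(z)^2}{\sum_{i=1}^N Q_{x_i}(z)},
\end{equation}
where the supremum is over $y_1,\dots,y_k$ and all finite lists $x_1,\dots,x_N\in\cX$.
\end{definition}

If one of $N$ equally likely candidates produced $z$, then a draw from the posterior names the right candidate with probability at most $K_k/N$. Always $1\le K_k\le2^k$.

\subsection{Resolution: examples}

\begin{example}[Lipschitz links]\label{ex:lip}
Let $\cX\subset\R^d$ be bounded and $\kappa=\rho w$, where $\epsilon\le w\le1-\epsilon$ and $w$ is $L$-Lipschitz in each argument. This covers $\cM(d,\epsilon)$ and the distance model of Hoff, Raftery and Handcock (2002). Then
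\begin{equation}\label{eq:Klip}
K_k\le C(1+k\rho)^{d/2}.
\end{equation}
Indeed, partition $\cX$ into at most $C(1+k\rho)^{d/2}$ cells of diameter at most $(1+k\rho)^{-1/2}$. The ratio in \eqref{eq:K} is at most the sum of the same ratios formed within cells. By the inequality between harmonic and arithmetic means, one cell contributes at most the maximum, over $x,x'$ in the cell, of
\[
\sum_z\frac{Q_x(z)^2}{Q_{x'}(z)}
=\prod_{j\le k}\Big(1+\frac{(\kappa(x,y_j)-\kappa(x',y_j))^2}{\kappa(x',y_j)(1-\kappa(x',y_j))}\Big)\le e^{L^2/\epsilon^2}.
\]
\end{example}

\begin{example}[Geometric graphs]\label{ex:vc}
If $\kappa$ takes values in $\{0,1\}$, the sum in \eqref{eq:K} counts the patterns $z$ that occur. If the sets $\{y:\kappa(x,y)=1\}$ have VC dimension $v$, the Sauer--Shelah lemma gives $K_k\le(k+1)^v$.
\end{example}

\subsection{Consistency in total variation}

Let $\tilde P_m$ be the law, given $X_1,\dots,X_n$, of the graph obtained by drawing $m$ of these positions without replacement and generating new edges from $\kappa$.

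\begin{theorem}\label{thm:oracle}
For every latent space model and all $m\le n$,
\[
\E H^2(\tilde P_m,P_m)\le 60\,\frac{mK_{2m}}{n}.
\]
\end{theorem}

If each resampled position were observed through a separate noisy channel, a bound of this form would follow from the second moment identity for smoothed empirical measures (Goldfeld, Greenewald, Niles-Weed and Polyanskiy, 2020). Theorem~\ref{thm:oracle} says that the interaction between vertices costs only a constant. The proof, in Appendix~\ref{apx:oracle}, bounds the covariance between the posteriors of two vertices by a martingale increment. The increments telescope when we average over the size of the replicate.

In Example~\ref{ex:vc}, the new edges equal the observed ones. Plain subsampling is therefore consistent there for $m\ll n^{1/(v+1)}$. In general the edge probabilities must be estimated. The \emph{rank-$r$ plug-in bootstrap} takes the best rank-$r$ approximation of $A$ and clips its entries to $[0,1]$, giving $\hat\kappa_{ij}$. It draws $I_1,\dots,I_m$ uniformly from $[n]$ with replacement, and joins each pair $a,b$ independently with probability $\hat\kappa_{I_aI_b}$. For $r=d$ this is the bootstrap of Levin and Levina (2019), run with $m$ vertices.

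\begin{corollary}\label{cor:plug}
\begin{enumerate}
\item[(a)] If $F\in\cM(d,\epsilon)$ and $n\rho\ge\log n$, the rank-$d$ plug-in bootstrap satisfies
\[
\E H^2(\hat P_m,P^F_{m,\rho})\le C\,\frac{m(1+m\rho)^{d/2}+m^2}{n}.
\]
\item[(b)] Let $F$ be any distribution on $[-1,1]^d$ and let $\alpha\ge1$ be an integer. Suppose that $\epsilon\le\kappa\le1-\epsilon$ on $(\supp F)^2$, and that each $\kappa(\cdot,y)$ extends to $[-1,1]^d$ with continuous partial derivatives up to order $\alpha$ bounded by $L$. With $r=\lceil n^{d/(2\alpha+d)}\rceil$, the plug-in bootstrap satisfies
\[
\E H^2(\hat P_m,P_m)\le C\big(m^{1+d/2}/n+m^2n^{-2\alpha/(2\alpha+d)}\big).
\]
\end{enumerate}
\end{corollary}

Thus the plug-in bootstrap is consistent for all $m\ll n^{2/(d+2)}$ in two settings: dense random dot product graphs with $d\ge2$, and unknown links with $d\ge3$ and $\alpha\ge6$. Theorem~\ref{thm:lower} below shows that this range is optimal in the first setting. It is then optimal in the second as well, since that class contains the dense random dot product graphs when $L\ge d$.

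\subsection{Sparse networks}

Neither subsampling nor the plug-in bootstrap reaches $m_*$ in general. The following is proved in Appendix~\ref{apx:fail}.

\begin{proposition}\label{prop:fail}
Let $F\in\cM(d,\epsilon)$. Then $\TV(\hat P_m,P^F_{m,\rho})\to1$ in probability in each of the following cases.
\begin{enumerate}
\item[(a)] The replicates have the form $(A_{I_aI_b})_{a,b\le m}$ for random indices $I_a$, and $(m-1)\rho\ge(4/\epsilon)\log n$.
\item[(b)] The bootstrap is the rank-one plug-in, $d=1$, $F$ is a point mass, $\log^2n\le D\le n^{2/3}$, and $m\gg\max\{n^{2/3},n/D\}$.
\end{enumerate}
\end{proposition}

Part (a) covers subsampling and the empirical graphon bootstrap of Green and Shalizi (2022). For $d=1$ and $D=n^{1/3}$, all of these methods fail beyond $n^{2/3+o(1)}$, whereas $m_*=n^{8/9}$.

\section{Generating Network Bootstrap Samples of Optimal Size}\label{sec:optimal}

We now observe $A\sim P^F_{n,\rho}$ with $F\in\cM(d,\epsilon)$. We allow the replicates their own sparsity $\rho'\in(0,1]$, so the target is $P^F_{m,\rho'}$.

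\subsection{The half-edge bootstrap}

Suppose that each endpoint of a potential edge supplies an independent random vector whose mean is its latent position. By bilinearity, accepting the edge with probability equal to the inner product of the two vectors reproduces the model exactly, provided that this product lies in $[0,1]$. The idea of attaching a variable to each half-edge comes from mixed membership models (Airoldi, Blei, Fienberg and Xing, 2008). We build these variables from out-of-sample embeddings (Levin, Roosta, Tang, Mahoney and Priebe, 2021), with an instrumental variables correction.

Put $J=\lceil6m\rho'+5\log n\rceil$, $N=\lfloor n/4\rfloor$ and $b=\lfloor N/(J+1)\rfloor$. Choose disjoint vertex sets $V,B_*,U$ of size $N$ and $B_0,\dots,B_J$ of size $b$. Let $h=\epsilon/8$ and $t=h/(16d)$, and fix a finite $2t$-net $\mathcal N$ of the unit ball. Let $v_0,\dots,v_d$ be the unit vectors of a regular simplex centered at the origin. For $\|u\|\le1/(2d)$, the numbers $\lambda_l(u)=(1+d\,v_l^Tu)/(d+1)$ satisfy
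\begin{equation}\label{eq:bary}
\lambda_l(u)\ge\frac1{2(d+1)},\qquad\sum_l\lambda_l(u)=1,\qquad\sum_l\lambda_l(u)v_l=u.
\end{equation}

The following three steps are carried out once.
\begin{enumerate}
\item Let $\Gamma\in\R^{N\times d}$, with rows $\Gamma_l$, contain orthonormal eigenvectors for the $d$ largest eigenvalues of the adjacency matrix $A[V]$ induced on $V$. For each $j$ in $B_*,B_0,\dots,B_J$, let $y_j$ be the projection of $(\rho\sqrt N)^{-1}\sum_{l\in V}A_{jl}\Gamma_l$ onto the unit ball.
\item For $g\in\{*,0,\dots,J\}$, put
\[
\Sigma_g=\frac1{\rho|B_g|N}\sum_{j\in B_g,\,l\in B_*}A_{jl}\,y_jy_l^T,\qquad L_g=\Sigma_*^{1/2}\Sigma_g^{-1},
\]
with $L_g=0$ if it is undefined.
\item For $i\in U$ and $0\le g\le J$, put $\tilde X_{ig}=L_g(\rho b)^{-1}\sum_{j\in B_g}A_{ij}y_j$. Let $c_i$ be the point of $\mathcal N$ nearest to $\tilde X_{i0}$.
\end{enumerate}
Each replicate is then generated as follows.
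\begin{enumerate}
\item[4.] Propose each pair in $[m]$ independently with probability $\rho'$. If some vertex has more than $J$ proposals, return the empty graph.
\item[5.] Independently for each $a\in[m]$, draw $i$ uniformly from $U$, and assign distinct indices $g\in[J]$ uniformly at random to the proposals at $a$. For the proposal $aa'$ with index $g$, let $u$ be the projection of $(\tilde X_{ig}-c_i)/h$ onto the ball of radius $1/(2d)$. Independently across proposals, set $Z_{aa'}=c_i+hv_l$ with probability $\lambda_l(u)$.
\item[6.] Independently keep each proposal $aa'$ with probability $Z_{aa'}^TZ_{a'a}$, clipped to $[0,1]$.
\end{enumerate}

Fitting requires one truncated eigendecomposition and $O(nJ+\sum_{ij}A_{ij})$ further operations. A replicate takes expected time $O(m+m^2\rho')$. The next theorem is proved in Appendix~\ref{apx:upper}.

\begin{theorem}\label{thm:upper}
There are constants $C_0,C$, depending only on $d$ and $\epsilon$, with the following property. If $F\in\cM(d,\epsilon)$ and $D\ge C_0J\log n$, the half-edge bootstrap satisfies
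\[
\E H^2(\hat P_m,P^F_{m,\rho'})\le C\,\frac mn\Big\{(1+m\rho')^{d/2}+\frac{m\rho'J}{D}\Big\}.
\]
\end{theorem}

\subsection{Optimality}

Define the minimax risk
\[
\mathcal R=\inf_{\hat P_m}\ \sup_{F\in\cM(d,\epsilon)}\E\TV(\hat P_m,P^F_{m,\rho'}),
\]
where the infimum is over all bootstraps of size $m$. The following lower bound is proved in Appendix~\ref{apx:lower}.

\begin{theorem}\label{thm:lower}
There are positive constants $\epsilon_0,C_1,c$, depending only on $d$, such that the following holds. Let $\epsilon\le\epsilon_0$ and $m\rho'\ge C_1\log n$, and put $R=\{m(m\rho')^{d/2}/n\}^{1/2}$. Then $\mathcal R\ge c\min\{1,R\}$, and $\mathcal R\to1$ if $R\to\infty$. Both statements remain true if the bootstrap may use $X_1,\dots,X_n$.
\end{theorem}

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\epsilon\le\epsilon_0$. Let $\rho'=\rho$, $D=n\rho\ge\log^{d+3}n$ and $m_*=nD^{-d/(d+2)}$. As $n\to\infty$:
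\begin{enumerate}
\item[(a)] $\mathcal R\to0$ if and only if $m/m_*\to0$;
\item[(b)] $\mathcal R\to1$ if $m/m_*\to\infty$;
\item[(c)] $\mathcal R\asymp\min\{1,(m/m_*)^{(d+2)/4}\}$, uniformly over $m$ with $m\rho\ge C_1\log n$.
\end{enumerate}
For $m\le m_*$, the upper bounds are attained by the half-edge bootstrap.
\end{theorem}

\begin{proof}
We have $R^2=(m/m_*)^{1+d/2}$. If $m\le m_*$, then $m\rho\le D^{2/3}$. Since $D\ge\log^4n$, this gives $J\log n=o(D)$ and $m\rho J/D\le C(m\rho)^{1/2}$. Theorem~\ref{thm:upper} then yields $\mathcal R^2\le C(m/n+R^2)$, which proves the upper bounds. The lower bounds follow from Theorem~\ref{thm:lower}. Its hypothesis holds whenever $m/m_*$ is bounded below, because $m_*\rho=D^{2/(d+2)}\gg\log n$.
\end{proof}

\begin{remark}[Denser replicates]
For $d\ge2$ the first term in Theorem~\ref{thm:upper} dominates the second. The minimax risk is then of order $\min\{1,R\}$ for every $\rho'$ with $C\log n\le m\rho'\le cD/\log n$. In this range the observed network is as useful, up to a constant, as its true latent positions. The replicates can also keep the average degree of $A$ up to a logarithmic factor, while an induced subgraph loses a factor $n/m$.
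\end{remark}

\subsection{Arbitrary links}

Polynomially large replicates are possible only because the latent space is low-dimensional. The following is proved in Appendix~\ref{apx:graphon}.

\begin{theorem}\label{thm:graphon}
Fix $\beta>0$. If $m\le(1-\beta)\log_2n$, sampling induced subgraphs is consistent uniformly over all latent space models. If $m\ge(1+\beta)\log_2n$, then $\inf_{\hat P_m}\sup_{F,\kappa}\E\TV(\hat P_m,P_m)\to1$.
\end{theorem}

\section{Discussion and Conclusion}\label{sec:disc}

A single random dot product graph can be turned into replicates that are correct for every statistic, provided that they have $o(nD^{-d/(d+2)})$ vertices. No method does better uniformly over the model. For dense graphs with $d\ge2$, the Levin--Levina bootstrap achieves this once its size is reduced. For sparse graphs, the threshold is reached by using a separate embedding for each half-edge.

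These results have limits. Theorem~\ref{thm:main} requires polylogarithmic degree and inner products bounded away from $0$ and $1$. Theorem~\ref{thm:oracle} needs neither, but we do not have a matching data-driven procedure without them. The constants in Theorem~\ref{thm:upper} grow quickly with $d$, and we have not studied finite-sample performance. For unknown smooth links, the sharp threshold remains open when $d\le2$ or the graph is sparse. Finally, our lower bounds are worst-case statements about all statistics at once. They leave room for a full-size bootstrap to be valid for a particular statistic, and for larger replicates when $F$ has additional structure.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Airoldi, E., Blei, D., Fienberg, S. and Xing, E. (2008). Mixed membership stochastic blockmodels. \emph{J. Mach. Learn. Res.} 9.

Bhattacharyya, S. and Bickel, P. (2015). Subsampling bootstrap of count features of networks. \emph{Ann. Statist.} 43.

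Bickel, P., G\"otze, F. and van Zwet, W. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. \emph{Statist. Sinica} 7.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Dilworth, E., Davis, E. and Lawson, D. (2024). Valid bootstraps for network embeddings with applications to network visualisation. arXiv:2410.20895.

Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory} 66.

Green, A. and Shalizi, C. (2022). Bootstrapping exchangeable random graphs. \emph{Electron. J. Stat.} 16.

Hoff, P., Raftery, A. and Handcock, M. (2002). Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.} 97.

Klopp, O. and Verzelen, N. (2019). Optimal graphon estimation in cut distance. \emph{Probab. Theory Related Fields} 174.

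Lei, J. (2021). Network representation using graph root distributions. \emph{Ann. Statist.} 49.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.

Levin, K. and Levina, E. (2019). Bootstrapping networks with latent space structure. arXiv:1907.10821.

Levin, K., Roosta, F., Tang, M., Mahoney, M. and Priebe, C. (2021). Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. \emph{J. Mach. Learn. Res.} 22.

Lin, Q., Lunde, R. and Sarkar, P. (2020). On the theoretical properties of the network jackknife. arXiv:2004.08935.

Lunde, R. and Sarkar, P. (2023). Subsampling sparse graphons under minimal assumptions. \emph{Biometrika} 110.

Politis, D. and Romano, J. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22.

Shao, Z. and Le, C. (2024). Parametric bootstrap for fixed edge-probability network models. arXiv:2402.01866.

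Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. \emph{Proc. ICML}.

Young, S. and Scheinerman, E. (2007). Random dot product graph models for social networks. \emph{Algorithms and Models for the Web-Graph}.

Zhang, Y. and Xia, D. (2022). Edgeworth expansions for network moments. \emph{Ann. Statist.} 50.

\endgroup

\appendix

\section{Proof of Theorem~\ref{thm:oracle} and Corollary~\ref{cor:plug}}\label{apx:oracle}

Given $X=(X_1,\dots,X_n)$, let $I_1,\dots,I_n$ be a uniformly random ordering of $[n]$. Let $G$ be a graph on $[n]$ whose edges are conditionally independent with probabilities $\kappa(X_{I_a},X_{I_b})$. Write $\E_*$ for expectation given $X$. The subgraph $G_s$ induced on $[s]$ has conditional law $\tilde P_s$. With $e_i$ the standard basis of $\R^n$, put
\[
S=\sum_{a\le s}e_{I_a},\qquad \pi=\E_*[S\mid G_s],\qquad V_s=\E_*\big\|\pi-\tfrac sn\mathbf 1\big\|^2.
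\]
Thus $\pi_i$ is the posterior probability that vertex $i$ was resampled.

\begin{lemma}\label{lem:ES}
If $s\le n/4$, then $\E H^2(\tilde P_s,P_s)\le\frac{32}9\E V_s$.
\end{lemma}

\begin{proof}
For a nonnegative random variable $Z$,
\[
\E(\sqrt Z-\sqrt{\E Z})^2=2\sqrt{\E Z}\,(\sqrt{\E Z}-\E\sqrt Z)\le2\Var\sqrt Z.
\]
Apply this to $Z=\tilde P_s(g)$, whose mean is $P_s(g)$. Let $\tilde P_s^{-i}$ be the law of $G_s$ given $X$ and $S_i=0$. It does not depend on $X_i$. The Efron--Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that $\Var f\le\sum_i\E(f-f_i)^2$ for a function $f$ of independent variables and any functions $f_i$ not involving the $i$th variable. Summing over $g$ gives
\[
\E H^2(\tilde P_s,P_s)\le2\sum_i\E H^2(\tilde P_s^{-i},\tilde P_s).
\]
By Bayes' rule, $\tilde P_s^{-i}$ has density $(1-\pi_i)/(1-s/n)$ with respect to $\tilde P_s$. Hence $\chi^2(\tilde P_s^{-i}\|\tilde P_s)=\E_*(\pi_i-s/n)^2/(1-s/n)^2$, and the lemma follows.
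\end{proof}

We now work given $X$. For $B\subset[n]$, let $\cF_B$ be generated by $(I_b)_{b\in B}$ and the edges of $G$ within $B$. For $a\notin B$, define
\[
p_{a|B}=\E_*[e_{I_a}\mid\cF_B,(G_{ab})_{b\in B}],\qquad u_B=\E_*[e_{I_a}\mid\cF_B],\qquad\xi_{a|B}=p_{a|B}-u_B.
\]
The vector $u_B$ is uniform on the indices not used by $B$. By symmetry, $r_k=\E_*\|p_{a|B}\|^2$ depends on $(a,B)$ only through $k=|B|$. Bayes' rule and \eqref{eq:K} give
\begin{equation}\label{eq:r}
\frac1{n-k}\le r_k\le\frac{K_k}{n-k},\qquad\E_*[\xi_{a|B}\mid\cF_B]=0,\qquad\E_*\|\xi_{a|B}\|^2\le r_k.
\end{equation}
As $B$ grows, $p_{a|B}$ is a martingale. So if $B'$ is obtained by adding to $B$ one element other than $a$, then
\begin{equation}\label{eq:mart}
\E_*\|p_{a|B'}-p_{a|B}\|^2=r_{k+1}-r_k,\qquad\|u_{B'}-u_B\|^2=\frac1{(n-k)(n-k-1)}.
\end{equation}
In particular $r_k$ is nondecreasing.

\begin{lemma}\label{lem:V}
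If $2\le s\le n/4$, then $V_s\le2s\,r_{s-1}+2s^2(r_{s-1}-r_{s-2})$.
\end{lemma}

\begin{proof}
Write $\xi_a=\xi_{a|[s]\setminus\{a\}}$. The conditioning in $p_{a|[s]\setminus\{a\}}$ includes all of $G_s$, and $u_{[s]\setminus\{a\}}=(\mathbf 1-S+e_{I_a})/(n-s+1)$. Therefore
\[
\E_*\Big[\sum_{a\le s}\xi_a\Bigm|G_s\Big]=\pi-\frac{s\mathbf 1-(s-1)\pi}{n-s+1}=\frac n{n-s+1}\Big(\pi-\frac sn\mathbf 1\Big).
\]
By Jensen's inequality and symmetry,
\begin{equation}\label{eq:Vs}
V_s\le s\,r_{s-1}+s(s-1)\E_*\langle\xi_1,\xi_2\rangle.
\end{equation}

Let $B=\{3,\dots,s\}$ and $\eta_a=\xi_{a|B}$ for $a=1,2$. The vector $\eta_2$ is $\cF_{B\cup\{2\}}$-measurable, so $\E_*\langle\xi_1,\eta_2\rangle=0$ by \eqref{eq:r}. Likewise $\E_*\langle\eta_1,\xi_2\rangle=0$. Hence
\[
\E_*\langle\xi_1,\xi_2\rangle=\E_*\langle\xi_1-\eta_1,\xi_2-\eta_2\rangle-\E_*\langle\eta_1,\eta_2\rangle.
\]
By Cauchy--Schwarz, \eqref{eq:mart} and the lower bound in \eqref{eq:r}, the first term is at most
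\[
\E_*\|\xi_1-\eta_1\|^2\le2(r_{s-1}-r_{s-2})+\frac{2r_{s-2}}{n-s+1}.
\]
For the second term, condition on $\cF_B,I_1,I_2$. Then $\eta_1$ and $\eta_2$ are independent, with means $f(I_1)$ and $f(I_2)$ for a single $\cF_B$-measurable function $f$. By \eqref{eq:r}, $f$ sums to zero over the $n-s+2$ unused indices. Since $I_1,I_2$ are drawn from these without replacement,
\[
-\E_*\langle\eta_1,\eta_2\rangle=\frac{\E_*\|f(I_1)\|^2}{n-s+1}\le\frac{r_{s-2}}{n-s+1}.
\]
Substitute these bounds in \eqref{eq:Vs} and use $3(s-1)\le n-s+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Since $H^2\le2$ and $K_{2m}\ge1$, we may assume $m\le n/8$. Passing to an induced subgraph shows that $H^2(\tilde P_m,P_m)\le H^2(\tilde P_s,P_s)$ for $s\ge m$. Average Lemma~\ref{lem:V} over $s=m+1,\dots,2m$. The nonnegative increments telescope, so
\[
\frac1m\sum_{s=m+1}^{2m}V_s\le4m\,r_{2m}+8m\,r_{2m}\le\frac{12mK_{2m}}{n-2m}\le\frac{16mK_{2m}}n.
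\]
Lemma~\ref{lem:ES} completes the proof, since $16\cdot32/9<60$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plug}]
Set $\rho=1$ in case (b), and let $\Omega$ be the matrix with entries $\kappa(X_i,X_j)$. Sampling with replacement produces a tie with probability at most $m^2/(2n)$. Given distinct indices, both graphs have independent edges, and $\Omega_{ij}(1-\Omega_{ij})\ge\epsilon^2\rho$. Convexity and subadditivity of $H^2$ give
\[
H^2(\hat P_m,\tilde P_m)\le Cm^2\Big(\frac1n+\frac{\|\hat\kappa-\Omega\|_F^2}{\rho n^2}\Big).
\]
Let $A_r$ be the best rank-$r$ approximation of $A$, and let $M$ be any matrix of rank at most $r$. Expanding $\|A-A_r\|_F^2\le\|A-M\|_F^2$ gives
\[
\|A_r-\Omega\|_F^2\le\|M-\Omega\|_F^2+2\sqrt{2r}\,\|A-\Omega\|\,\|A_r-M\|_F.
\]
Clipping does not increase the error. By Lemma~\ref{lem:LR}, with probability at least $1-n^{-2}$,
\[
\|\hat\kappa-\Omega\|_F^2\le C(\|M-\Omega\|_F^2+rn\rho).
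\]
In case (a), take $M=\Omega$. In case (b), follow Xu (2018): divide the cube into $q^d$ subcubes, and on each replace $\kappa(\cdot,y)$ by its Taylor polynomial of degree $\alpha-1$. This gives a matrix of rank at most $Cq^d$ with entrywise error at most $Cq^{-\alpha}$, so we can take $\|M-\Omega\|_F^2\le Cn^2r^{-2\alpha/d}$. Combine these bounds with Theorem~\ref{thm:oracle} and \eqref{eq:Klip}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

Taking $C_0$ large ensures that $b\asymp n/J$ and that $\rho b$ exceeds any prescribed multiple of $\log n$. Let $\cG$ be generated by the positions of the vertices outside $U$ and the edges among them. Put
\[
M_g=|B_g|^{-1}\sum_{j\in B_g}y_jX_j^T,\qquad T_g=L_gM_g.
\]
Given $\cG$, the vectors $(X_i,\tilde X_{i0},\dots,\tilde X_{iJ})$, $i\in U$, are i.i.d. Given also $X_i$, the embeddings $\tilde X_{i0},\dots,\tilde X_{iJ}$ are independent, with means $T_gX_i$.

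\begin{lemma}\label{lem:cal}
There are an event $\cE\in\cG$ of probability at least $1-Cn^{-2}$ and a $\cG$-measurable orthogonal matrix $O$ such that, for $0\le g\le J$,
\[
\|L_g\|\le C\ \text{ and }\ \|T_g-O\|\le t\ \text{ on }\cE,\qquad\E\big[\|T_g-O\|^2;\cE\big]\le\frac C{bD}.
\]
\end{lemma}

\begin{proof}
Let $X_V$ have rows $X_l$, $l\in V$. By Hoeffding's inequality and Lemma~\ref{lem:LR}, with probability at least $1-Cn^{-2}$ we have $X_V^TX_V\succeq(\epsilon N/2)I$ and $\|A[V]-\rho X_VX_V^T\|\le C\sqrt D$. Weyl's inequality then gives
\[
\rho\,\Gamma^TX_VX_V^T\Gamma\succeq(\epsilon\rho N/2-C\sqrt D)I.
\]
So $W=N^{-1/2}\Gamma^TX_V$ has singular values in $[\sqrt\epsilon/2,1]$.

Given the positions and edges within $V$, the pairs $(X_j,y_j)$ are i.i.d. Given also $X_j$, the vector defining $y_j$ has, before projection, mean $WX_j$ and total variance at most $d/(\rho N)$. Projection brings it no further from $WX_j$. Thus the conditional mean of $y_jX_j^T$ is within $CD^{-1/2}$ of $W\Delta$. By Hoeffding's inequality, every $M_g$, including $M_*$, has singular values in $[c,1]$, except with probability $n^{-2}$.

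Now condition on all positions and all $y_j$. The edges appearing in $\Sigma_g$ have not yet been used, and are independent. The mean of $\Sigma_g$ is $M_gM_*^T$, apart from a diagonal term of norm at most $1/N$ when $g=*$. Each entry is a sum of independent terms bounded by $2/(\rho bN)$, with total variance at most $2/(\rho bN)$. Hence the conditional mean of $\|\Sigma_g-M_gM_*^T\|^2$ is at most $C/(bD)$. By Bernstein's inequality, all these norms are below a prescribed small constant, except with probability $n^{-2}$.

Let $\cE$ be the intersection of these events. The map $(\Sigma_*,\Sigma_g)\mapsto\Sigma_*^{1/2}\Sigma_g^{-1}$ is bounded and Lipschitz on a neighborhood of $(M_*M_*^T,M_gM_*^T)$ of constant radius. At that point, $T_g$ takes the value
\[
O=(M_*M_*^T)^{1/2}(M_*^T)^{-1},
\]
which is orthogonal and does not depend on $g$. The claims follow.
\end{proof}

A vertex with $k\le J$ proposals produces in Step 5 a \emph{message} $z=(c,l_1,\dots,l_k)$, consisting of its net point and its simplex labels, listed in the order of its proposals. The replicate is obtained from the proposals and the messages by a fixed Markov kernel. Let $Q_{ik}$ be the law of the message given the data and the choice of $i\in U$. Given the data and the proposals, the messages are independent, and a vertex with $k$ proposals has message law
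\[
\hat q_k=N^{-1}\sum_{i\in U}Q_{ik}.
\]
Put $q_k=\E[\hat q_k\mid\cG]$. This is the law of the message of a new vertex, with a fresh position $X\sim F$ and fresh edges to $B_0,\dots,B_J$.

\begin{lemma}\label{lem:msg}
For $0\le k\le J$, $\E[H^2(\hat q_k,q_k)\mid\cG]\le C(1+k)^{d/2}/n$.
\end{lemma}

\begin{proof}
Fix the data and $i$. Given the assigned indices $g$, the labels are independent. By \eqref{eq:bary}, each can be generated by first tossing a fair coin and, on heads, drawing uniformly from $\{0,\dots,d\}$. By Stirling's formula, a uniform multinomial distribution with $k'$ trials and $d+1$ cells has atoms at most $C(1+k')^{-d/2}$. Averaging over $k'\sim\Bin(k,1/2)$ shows that the vector of label counts has atoms at most $C(1+k)^{-d/2}$.

The indices $g$ are assigned in random order, so all label sequences with the same counts are equally likely. Thus $Q_{ik}(z)\le\omega(z)$, where $\omega(z)$ is $C(1+k)^{-d/2}$ divided by the number of sequences with the same counts as $z$. There are at most $(1+k)^d$ count vectors, so $\sum_z\omega(z)\le C|\mathcal N|(1+k)^{d/2}$. The $Q_{ik}$ are i.i.d.\ given $\cG$, and therefore
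\[
\E[\chi^2(\hat q_k\|q_k)\mid\cG]\le\frac1N\sum_z\frac{\E[Q_{ik}(z)^2\mid\cG]}{q_k(z)}\le\frac1N\sum_z\omega(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bar P$ be the law of the replicate when each $\hat q_k$ is replaced by $q_k$. The number $k$ of proposals at a vertex is $\Bin(m-1,\rho')$, so $\E(1+k)^{d/2}\le C(1+m\rho')^{d/2}$. Conditioning on the proposals and applying Lemma~\ref{lem:msg} gives
\begin{equation}\label{eq:u1}
\E H^2(\hat P_m,\bar P)\le C\,\frac mn(1+m\rho')^{d/2}.
\end{equation}

Now condition on $\cG$ and assume $\cE$. Under $\bar P$, the vertices have i.i.d.\ positions $X_a\sim F$ and conditionally independent embeddings $\tilde X_{ag}$. Each embedding is a sum of independent vectors of norm at most $C/(\rho b)$, with total variance at most $C/(\rho b)$. By Bernstein's inequality, for every value of $X_a$, the event
\begin{equation}\label{eq:good}
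\|\tilde X_{ag}-T_gX_a\|\le t
\end{equation}
fails with probability at most $n^{-4}$. Let $P^\circ$ be the law obtained when each embedding is drawn, given $X_a$, conditionally on \eqref{eq:good}. Then
\begin{equation}\label{eq:u2}
\TV(\bar P,P^\circ)\le m(J+1)n^{-4}\le n^{-2}.
\end{equation}
Under $P^\circ$ the embeddings are still independent given the positions. By Cauchy--Schwarz, their means $\mu_{ag}$ satisfy $\|\mu_{ag}-T_gX_a\|\le Cn^{-2}$.

Under $P^\circ$ we have $\|\tilde X_{ag}-OX_a\|\le2t$ for all $g$. Hence the net point $c_a$ is within $4t$ of $\tilde X_{a0}$, and $\|\tilde X_{ag}-c_a\|\le8t=h/(2d)$. The projection in Step 5 therefore has no effect. Also $\|Z_{aa'}-OX_a\|\le6t+h\le\epsilon/4$, so $Z_{aa'}^TZ_{a'a}$ is within $\epsilon$ of $X_a^TX_{a'}$. The clipping in Step 6 has no effect either.

Condition on the proposals, assuming at most $J$ at each vertex, and on the positions, net points and assigned indices. Different half-edges use different embeddings, and the net points use only the embeddings with $g=0$. So the vectors $Z_{aa'}$ are independent, and by \eqref{eq:bary} their means are the corresponding $\mu_{ag}$. A proposal $aa'$ with indices $g,g'$ is thus kept, independently of the others, with probability $\mu_{ag}^T\mu_{a'g'}$. Moreover,
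\[
|\mu_{ag}^T\mu_{a'g'}-X_a^TX_{a'}|\le C(\|T_g-O\|+\|T_{g'}-O\|+n^{-2}).
\]

Keeping each proposal with probability $X_a^TX_{a'}\in[\epsilon,1-\epsilon]$ instead would give exactly $P^F_{m,\rho'}$. Since $J\ge6m\rho'$, Chernoff's bound shows that some vertex has more than $J$ proposals with probability at most $m2^{-J}\le n^{-2}$. The expected number of proposals is at most $m^2\rho'$. Convexity and subadditivity of $H^2$, with Lemma~\ref{lem:cal}, now give
\begin{equation}\label{eq:u3}
\E[H^2(P^\circ,P^F_{m,\rho'});\cE]\le C\frac{m^2\rho'}{bD}+Cn^{-2}\le C\,\frac mn\cdot\frac{m\rho'J}D+Cn^{-2}.
\end{equation}
Combine \eqref{eq:u1}, \eqref{eq:u2} and \eqref{eq:u3} with $\Pr(\cE^c)\le Cn^{-2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

\emph{Construction.} Choose $w_0,\dots,w_d$ within distance $1/10$ of $e_1/\sqrt2$, with $w_1,\dots,w_d$ linearly independent and the numbers $w_l^T\bar w$, $0\le l\le d$, distinct. Here $\bar w=d^{-1}\sum_{l\ge1}w_l$. A generic choice has these properties. Let $\eta$ be a small constant and $\Lambda$ a large constant, depending only on $d$. In the ball of radius $\eta$ about $w_0$, choose points $x_{k,\pm}$, $k\in[L]$, at mutual distance at least $\Lambda(m\rho')^{-1/2}$, with $L\asymp(m\rho')^{d/2}$. For $\theta\in\{\pm1\}^L$ and $0<\delta\le1/2$, let $G_\theta$ give mass $(1\pm\delta\theta_k)/(2L)$ to $x_{k,\pm}$, and put
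\[
F_\theta=(1-\eta)\operatorname{Unif}\{w_1,\dots,w_d\}+\eta G_\theta.
\]
These distributions lie in $\cM(d,\epsilon_0)$ for some $\epsilon_0>0$. Write $P_\theta=P^{F_\theta}_{m,\rho'}$. By Hoeffding's inequality and greedy selection, there is a set $\Theta$ of at least $e^{L/8}$ sign vectors with pairwise Hamming distance at least $L/4$.

\emph{Separation.} We claim that for distinct $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:sep}
\TV(P_\theta,P_{\theta'})\ge\max\big\{c\min(1,\delta\sqrt m),\ 1-2e^{-cm\delta^2}\big\}-2n^{-2}.
\end{equation}
Say that a vertex has class $l\ge1$ if its position is $w_l$, and class $0$ otherwise. Given its position $x$, its degree is binomial with mean $(m-1)\rho'x^T\E X_1$, and $x^T\E X_1=w_l^T\bar w+O(\eta)$ in class $l$. Take $\eta$ small and then $C_1$ large. By Chernoff's bound, outside an event of probability $n^{-2}$, fixed thresholds on the degrees classify all vertices correctly, each class $l\ge1$ has at least $r=\lfloor m/(4d)\rfloor$ members, and class $0$ has at least $s=\lfloor\eta m/2\rfloor$ members.

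Consider a statistic computed with the true classes, when these have the stated sizes. For each of the first $s$ vertices $a$ of class $0$, let $Y_{al}$ count its edges to the first $r$ vertices of class $l\ge1$. Given the positions, these counts are independent, with $Y_{al}\sim\Bin(r,\rho'X_a^Tw_l)$. The solution $\hat x_a$ of the equations $\hat x_a^Tw_l=Y_{al}/(r\rho')$ has mean squared error at most $C/(m\rho')$, for every value of $X_a$. So for $\Lambda$ large, the point $x_{k,\pm}$ nearest to $\hat x_a$ equals $X_a$ with probability at least $0.99$.

Let $E$ be the set of points with more mass under $G_\theta$ than under $G_{\theta'}$. Then $|E|\ge L/4$, equally many points have less mass, and each of these differences is $\delta/L$. The number of the $s$ vertices decoded into $E$ is $\Bin(s,p)$ under $\theta$ and $\Bin(s,p')$ under $\theta'$, where
\[
p-p'\ge0.98\,\delta|E|/L\ge\delta/5,\qquad p,p'\in[0.06,0.94].
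\]
By Hoeffding's inequality, these binomial laws have total variation distance at least $1-2e^{-s\delta^2/50}$. For the other bound, put $j=\lceil sp'\rceil$. The derivative in $u$ of $\Pr(\Bin(s,u)\ge j)$ is $s\Pr(\Bin(s-1,u)=j-1)$. By Stirling's formula, this is at least $c\sqrt s$ for $p'\le u\le\min\{p,p'+s^{-1/2}\}$. So the distance is also at least $c\min(1,\delta\sqrt s)$. Using the estimated classes changes each law by at most $n^{-2}$, which proves \eqref{eq:sep}.

\emph{Conclusion.} Let $\theta$ be uniform on $\Theta$, and take $\delta^2=\min\{1/4,\gamma L/n\}$. The Kullback--Leibler divergence of $F_\theta$ from the distribution with $\delta=0$ is at most $\delta^2$. So the mutual information between $\theta$ and $(X_1,\dots,X_n,A)$ is at most $\gamma L$. By Fano's inequality, every possibly randomized estimator $\hat\theta$ satisfies
\begin{equation}\label{eq:fano}
\Pr(\hat\theta=\theta)\le8\gamma+8(\log2)/L.
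\end{equation}
Take $\gamma=1/64$. For $C_1$ large, the right side is at most $1/4$, and the separation \eqref{eq:sep} is at least $c\min\{1,R\}$. Let $\hat\theta$ minimize $\TV(\hat P_m,P_{\hat\theta})$. Whenever $\hat\theta\ne\theta$, the error $\TV(\hat P_m,P_\theta)$ is at least half the separation. This proves the first assertion.

If $R\to\infty$, take $\gamma=1/R$. Then \eqref{eq:fano} tends to zero, and the separation is at least $1-\zeta$ with $\zeta\to0$. Fix $\alpha>0$ and put $\ell=\lceil2/\alpha\rceil$. If a distribution $Q$ were within $1-\alpha$ of each of $P_{\theta_1},\dots,P_{\theta_\ell}$, then
\[
1\ge\sum_g\max_i(Q\wedge P_{\theta_i})(g)\ge\ell\alpha-\ell^2\zeta,
\]
which is impossible for large $n$. So fewer than $\ell$ of the $P_\theta$ are within $1-\alpha$ of $\hat P_m$. Choosing one of them at random and applying \eqref{eq:fano} shows that $\Pr(\TV(\hat P_m,P_\theta)\le1-\alpha)\to0$, uniformly over bootstraps. Since $\alpha$ is arbitrary, $\mathcal R\to1$. \qed

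\section{Proof of Theorem~\ref{thm:graphon}}\label{apx:graphon}

\emph{Upper bound.} Let $\hat P_m$ be the law of the graph induced on $m$ vertices drawn without replacement. Let $G,G'$ be two such draws from the same $A$. Then
\[
1+\E\chi^2(\hat P_m\|P_m)=\sum_g\Pr(G=G'=g)/P_m(g).
\]
Fix the two lists of vertices, and suppose that they share $j$ vertices. Let $\cF$ be generated by the positions of the shared vertices and the edges among them. Given $\cF$, the graphs $G$ and $G'$ are independent. Let $G_0$ and $g_0$ be the restrictions of $G$ and $g$ to the unshared vertices. Since $G_0$ is independent of $\cF$, we have $\Pr(G=g\mid\cF)\le\Pr(G_0=g_0)$. Hence
\[
\sum_g\frac{\E[\Pr(G=g\mid\cF)^2]}{P_m(g)}\le\sum_g\Pr(G_0=g_0)\le2^{jm}.
\]
The same holds for $G'$. By Cauchy--Schwarz, these lists contribute at most $2^{jm}$. The random overlap satisfies $\E\binom jl\le\binom ml(m/n)^l$, so
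\[
\E\chi^2(\hat P_m\|P_m)\le\exp(m^22^m/n)-1.
\]
This tends to zero when $m\le(1-\beta)\log_2n$.

\emph{Lower bound.} By passing to induced subgraphs, we may assume $m=\lceil(1+\beta)\log_2n\rceil$. Choose $0<\eta\le10^{-4}$ with $(1-8\eta)(1+\beta)>1$. Put $q=\lfloor m^{1/3}\rfloor$ and $N=\lceil n\log n\rceil$. There are three kinds of vertex:
\begin{itemize}
\item anchors of class $i\in[6]$, each class having probability $\eta$;
\item special vertices, with total probability $\eta$ and a uniform type $k\in[N]$;
\item ordinary vertices, with total probability $1-7\eta$ and a uniform label $\ell\in[q]^6$.
\end{itemize}
An ordinary vertex with label $\ell$ is joined to an anchor of class $i$ with probability $0.55+0.05i+0.01\ell_i/q$. It is joined to a special vertex of type $k$ with probability $\theta_k(\ell)\in\{0,1\}$. There are no other edges. As a prior on the link, let the $\theta_k(\ell)$ be independent fair bits.

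Consider a fresh graph on $m$ vertices. The following hold with probability tending to one, jointly over the prior and the graph. Only $o(m)$ ordinary vertices share a label, since the expected number of coinciding pairs is $O(1)$. In particular, at least $(1-8\eta)m$ distinct labels occur. By Hoeffding's inequality, the degrees divided by $m$ are at most $0.01$ for ordinary vertices, within $0.02$ of $1/2$ for special vertices, and within $0.02$ of $0.55+0.05i$ for anchors of class $i$. So the degrees identify these groups. The edges to the anchors then identify all labels, with failure probability at most $Cm\exp(-cm/q^2)\to0$.

There is therefore a fixed decoder that maps each graph either to a failure symbol or to a pair $(T,z)$, where $T\subset[q]^6$, $|T|\ge(1-8\eta)m$ and $z\in\{0,1\}^T$. On a fresh graph, with probability tending to one, $T$ is the set of labels present and $z=\theta_k|_T$, where $k$ is the type of the first special vertex.

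Call a type \emph{unseen} if no vertex of the observed network has it. Let $E$ be the set of graphs whose decoded pair satisfies $z=\theta_k|_T$ for some unseen $k$. A fresh special vertex has an unseen type with probability at least $1-n/N$, so $\E P_m(E)\to1$. Given $A$ and its latent positions, the vectors $\theta_k$ of unseen types are still uniform. Thus every bootstrap has
\[
\E\hat P_m(E)\le N2^{-(1-8\eta)m}\to0.
\]
The risk averaged over the prior therefore tends to one, uniformly over bootstraps. \qed

\section{Proof of Proposition~\ref{prop:fail}}\label{apx:fail}

(a) The distribution $\hat P_m$ is supported on at most $n^m$ graphs. Under $P^F_{m,\rho}$, each graph has probability at most $(1-\epsilon\rho)^{\binom m2}\le n^{-2m}$. The distance is therefore at least $1-n^{-m}$.

(b) Here $A$ is an Erd\H os--R\'enyi graph with edge probability $p\asymp\rho$. Let $\lambda$ be its largest eigenvalue and $u\ge0$ a corresponding unit eigenvector. Put $\xi=(\lambda/p)^{1/2}u$, so that the fitted probabilities are $p\xi_i\xi_j$. Let $\mu$ and $\sigma^2$ be the empirical mean and variance of the $\xi_i$.

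With probability tending to one, the bound of Lemma~\ref{lem:LR} holds, all degrees are at most $2np$, and the empirical variance of the degrees is at least $cD$. Work on this event. Then $\lambda\sim np$ and $\mu^2+\sigma^2\to1$. Also $\sigma\sim\sin\varphi$, where $\varphi$ is the angle between $u$ and $e=\mathbf 1/\sqrt n$. The Davis--Kahan theorem gives $\sin\varphi\le CD^{-1/2}$. In the other direction, $c\sqrt D\le\|(A-\lambda I)e\|\le2\lambda\sin\varphi$. Hence $\sigma^2\asymp1/D$. The equation $\lambda\xi=A\xi$ and Cauchy--Schwarz give $\max_i\xi_i\le CM$, where $M=1+\sqrt n/D$. Since $pM^2\to0$, no clipping occurs.

Let $r=\lfloor m/2\rfloor$ and $\nu=rp\to\infty$. In a graph on $[m]$, let $Y_a$ count the edges from $a$ to $[r]$, and define
\[
T=\frac1r\sum_{a=r+1}^{2r}\{(Y_a-\nu)^2-Y_a\}.
\]
Under the true law, $\E T\le0$ and $\Var T\le C\nu^2/m$.

Under the bootstrap, condition on the first $r$ resampled values $\xi_j^*$. With probability tending to one, their sum $S$ lies in $[r/2,2r]$. Also $p^2\sum_j\xi_j^{*2}=O_P(p\nu)=o_P(\nu^2/D)$, because $D/m\to0$. The $Y_a$ are conditionally i.i.d. With $\beta=\E Y_a-\nu$, the conditional moments satisfy
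\[
\E T=\beta^2+p^2S^2\sigma^2-p^2(\mu^2+\sigma^2)\sum_j\xi_j^{*2}\ge\beta^2+c\nu^2/D,
\qquad
\Var T\le\frac Cm\Big(\nu^2+\frac{\nu^4M^2}D+\beta^4\Big).
\]
The variance bound uses the fact that the fourth central moment of the $\xi_i$ is at most $CM^2\sigma^2$.

By assumption, $D^2/(m\nu^2)\asymp n^2/m^3\to0$ and $DM^2/m\le2(D+n/D)/m\to0$. Chebyshev's inequality now shows that the event $\{T>c\nu^2/(2D)\}$ has probability tending to zero under the true law, and to one under the bootstrap. \qed

\end{document}
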